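# Oracle-Aligned Value Iteration: The Sample Complexity of Replicable RL in Linear MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reinforcement learning algorithm is $\rho$-replicable if two runs that share a random seed, but collect their own data, return the same policy with probability at least $1-\rho$. We determine the cost of this guarantee in episodic linear MDPs of dimension $d$ and horizon $H$. Our tool is *prior alignment*, a change of measure from meta-learning that absorbs an error in a Gaussian mean into the algorithm's own noise. We use it to align randomized value iteration with an oracle that sees no data. This gives two algorithms for finding an $\varepsilon$-optimal policy: (i) ALSVI, which needs $\tilde O(d^2H^4/(\rho^2\varepsilon^2))$ episodes, and (ii) ALSVI$^+$, which runs in polynomial time and needs $\tilde O(d^3H^5/(\rho^2\varepsilon^2))$. Both bounds omit a factor logarithmic in the number of actions and an additive term of lower order in $1/\varepsilon$. We also prove a lower bound of $\Omega(d^2H^4/(\rho^2\varepsilon^2))$, so for small $\varepsilon$ ALSVI is minimax optimal in $d$, $H$, $\rho$ and $\varepsilon$ up to logarithms. The best earlier upper bound we know is $\tilde O(d^{56}H^{62}/(\rho^2\varepsilon^{44}))$.

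## 1. Introduction

Reinforcement learning (RL) is hard to reproduce. Two runs in the same environment can return very different policies, which makes a learned pricing or treatment rule difficult to audit. Impagliazzo et al. (2022) formalized a remedy: with its internal randomness fixed, an algorithm should return exactly the same output on fresh data. For tabular MDPs, the dependence of the resulting cost on the number of states is known (Hopkins et al. 2025). With function approximation much less is known. Eaton et al. (2025) gave the first replicable algorithm for episodic linear MDPs, and its parameter choices require $\tilde O(d^{56}H^{62}/(\rho^2\varepsilon^{44}))$ episodes. The optimal sample complexity has remained open.

We approach this problem with an idea from meta-learning. Zhou, Chen and Chen (2025), extending Bastani et al. (2022), compare randomized value iteration under a learned Gaussian prior with an oracle that knows the true prior. They shift the injected Gaussian noise at every Bellman stage until the two runs coincide, and they pay for all $H$ shifts with one likelihood ratio. They also widen an estimated covariance so that it dominates the true one. Their goal is to compare regrets.

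The same argument has another use. If a run coincides with an oracle that uses no data, then it also coincides with every other run that does. Alignment therefore gives replicability.

**Challenges.** First, the noise must be large enough to hide the estimation error and small enough to preserve value. To get the right power of $H$, both must be controlled over all stages at once. Second, the right noise covariance depends on which features can be reached, so the two runs must agree on it while exploring separately. Third, reaching this agreement must cost less than the final planning step.

**Our Contributions.**

- **An optimal algorithm.** Aligned least-squares value iteration (ALSVI) has leading sample complexity $\tilde O(d^2H^4/(\rho^2\varepsilon^2))$. It replicates every policy it deploys, as well as its output.
- **A polynomial-time variant.** ALSVI$^+$ loses a factor $dH$ in the leading term.
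- **A matching lower bound.** It applies to all adaptive algorithms, needs only two actions, and has no logarithmic loss.
- **Cheap replicable exploration.** Leverage weights and covariance widening let the runs agree on an exploratory design at a cost of order $1/\varepsilon$.

### 1.1 Related Work and Our Distinctions

**Replicable RL.** Eaton et al. (2023) and Karbasi et al. (2023) introduced the tabular problem. With $S$ states and $A$ actions, Hopkins et al. (2025) prove an upper bound of $S^2A\,\mathrm{poly}(H)/(\rho^2\varepsilon^2)$. Their lower bound, in our units, is $\tilde\Omega(S^2H^3/(\rho^2\varepsilon^2))$ episodes. Eaton et al. (2025) treat linear MDPs by rounding ridge and covariance estimates to random grids. *We obtain the optimal rate for linear MDPs and raise the tabular lower bound by a factor $H$.* For tabular problems with many actions, the upper bound of Hopkins et al. has the better dependence on $A$.

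**Gaussian noise and correlated sampling.** Adding Gaussian noise and then applying correlated sampling (Holenstein 2007, Angel and Spinka 2019) is a known route to replicability when data are collected non-adaptively (Bun et al. 2023, Karbasi et al. 2023). Hopkins et al. (2024) prove matching lower bounds for mean estimation. *In our setting each Gaussian mean depends on earlier draws through a Bellman backup, and the covariance must be learned by exploration.*

**Prior alignment and randomized value functions.** Our planning step is a form of randomized least-squares value iteration (Osband et al. 2016). The stagewise noise shift, the oracle comparison and the widening step come from Bastani et al. (2022) and Zhou, Chen and Chen (2025). *We evaluate the cost of the shift under the oracle's law. The regression targets are then independent of the data, so no covering argument is needed.* We prove the version we use from scratch.

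**Exploration and lower bounds.** We also adapt several standard tools:

- reward-free optimism (Wang et al. 2020) and determinant doubling (Abbasi-Yadkori et al. 2011);
- inverse-leverage weights (Cohen and Peng 2015, He et al. 2022);
- barycentric spanners (Awerbuch and Kleinberg 2008) and total-variance bounds (Azar et al. 2013).

Our lower bound combines an instance in the style of Zhou, Gu and Szepesvári (2021) with a fingerprinting argument (Bun et al. 2014).

## 2. Problem Formulation with a Shared Seed

### 2.1 Model Setup

The MDP has a measurable state space, $A\ge2$ actions, horizon $H$, rewards $r_h\in[0,1]$ and an unknown initial distribution. Policies are Markov and may be randomized. A policy $\pi$ is $\varepsilon$-optimal if $\mathbb E_\pi\sum_h r_h$ is within $\varepsilon$ of the maximum. We use the model of Jin et al. (2020).

**Assumption 1 (Linear MDP).** There are known features $\phi_h(s,a)\in\mathbb R^d$ with $\|\phi_h\|\le1$ such that
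$$P_h(\cdot\mid s,a)=\phi_h(s,a)^\top\mu_h(\cdot),\qquad \mathbb E[r_h\mid s,a]=\phi_h(s,a)^\top\vartheta_h .$$
Here $\|\vartheta_h\|\le\sqrt d$, and $\|\int f\,d\mu_h\|\le\sqrt d\,\|f\|_\infty$ for every bounded measurable $f$.

A *target* at stage $h$ is a variable $Y=c\,r_h+f(s_{h+1})$ with $c\in\{0,1\}$. Its conditional mean given $(s_h,a_h)$ is $\phi_h^\top\theta_h[Y]$, where $\theta_h[Y]=c\,\vartheta_h+\int f\,d\mu_h$. Inside expectations, functions with subscript $h$ are evaluated at the stage-$h$ state and action.

**Definition 1.** An algorithm is a *$(\rho,\varepsilon)$-learner* if the following hold in every MDP satisfying Assumption 1.

1. Its output is $\varepsilon$-optimal with probability at least $1-\rho$.
2. Two runs with the same random seed and independent episodes have the same output with probability at least $1-\rho$.

Its sample complexity is the largest number of episodes it can use.

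### 2.2 Aligning Two Gaussian Chains

A *Gaussian chain* $x$ generates $z=(z_1,\dots,z_b)\in\mathbb R^D$ block by block, through $z_j=x_j(z_{<j})+g_j$. The $x_j$ are measurable maps and the $g_j$ are independent standard Gaussian vectors. The *alignment cost* of a second chain $\hat x$ is
$$\Xi=\mathbb E_{z\sim x}\sum_j\|\hat x_j(z_{<j})-x_j(z_{<j})\|^2 .$$
The expectation is taken under $x$ alone.

**Lemma 1 (Alignment).** There are two samplers, each of which maps a random seed and a chain to an exact sample of that chain, with the following guarantees when $x$ and $\hat x$ are sampled with the same seed.

1. The outputs of the *joint sampler* differ with probability at most $\sqrt{\Xi}$.
2. The outputs of the *coordinate sampler* differ with probability at most $\sqrt{D\,\Xi}$. This sampler evaluates each map once and uses $O(D)$ further operations.

The proof is in Appendix A.

## 3. Aligned Learning: The ALSVI and ALSVI$^+$ Algorithms

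Fix $\rho,\varepsilon\in(0,1]$ and a large absolute constant $C_0$. Set
$$\lambda=\Big(\frac{\rho\varepsilon}{2dH}\Big)^{C_0},\qquad \ell=\log\frac1\lambda,\qquad m=\lceil3dH\ell\rceil,\qquad \eta=\frac1{4m},$$
$$\kappa=2\sqrt d+\sqrt{2\ell},\qquad t=\min\big\{\kappa,\sqrt{2\log A+4\ell}\big\},\qquad \sigma_*=\frac{\varepsilon}{12t}.$$
Let $B$ be the least power of two with $B\ge16H^2/\varepsilon$. The batch size $n$ is chosen in Appendix C.

**The design.** The algorithm maintains positive definite matrices $\Sigma_1,\dots,\Sigma_H$. For their current values, write
$$\psi_h=\Sigma_h^{-1/2}\phi_h,\qquad u_h=\|\psi_h\|.$$
It also stores $k$ accepted batches. Batch $i$ consists of $n$ episodes of a policy $\pi^i$, together with weight functions $\omega^i_h(s,a)$. With $\hat{\mathbb E}_i$ denoting the average over batch $i$, define
$$\hat G_h=\lambda I+\sum_{i\le k}\hat{\mathbb E}_i[\omega_h^i\phi_h\phi_h^\top],\qquad \hat\theta_h[Y]=\hat G_h^{-1}\sum_{i\le k}\hat{\mathbb E}_i[\omega_h^i\phi_hY].$$

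**Sweeps.** A *sweep at scale $\sigma$* starts from $V_{H+1}=0$. For $h=H,\dots,1$, it draws
$$\theta_h\sim\mathcal N\big(\hat\theta_h[Y_h],\ \sigma^2\Sigma_h^{-1}\big),$$
forms $Q_h$ from $\theta_h$, and sets $V_h=\max_aQ_h(\cdot,a)$. It returns the greedy policy, with ties broken in a fixed order. Algorithm 1 specifies $Y_h$ and $Q_h$. Given the design, the vectors $\Sigma_h^{1/2}\theta_h/\sigma$ form a Gaussian chain of dimension $dH$.

> **Algorithm 1 (ALSVI and ALSVI$^+$).** Start with $\Sigma_h=\lambda I$, $k=0$ and $\beta=1$.
>
> **Exploration.** While $\beta\le B$, for at most $2m$ rounds:
>
> 1. Run a sweep at scale $1/\kappa$ with $Y_h=V_{h+1}(s_{h+1})$ and $Q_h=\mathrm{clip}_{[0,\beta]}(\phi_h^\top\theta_h+2u_h)$. Call its policy $\pi$.
> 2. Play $\pi$ for $n$ episodes. Put $\omega_h=\min\{\beta,u_h\}/u_h^2$, and let $\hat N_h$ be the batch average of $\omega_h\psi_h\psi_h^\top$.
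> 3. Draw $\tilde N_h=\hat N_h+(\eta/\kappa)W_h$ for all $h$, where the matrices $W_h$ have independent standard Gaussian entries. Widen to $\bar N_h=\frac12(\tilde N_h+\tilde N_h^\top)+\eta I$. If some $\bar N_h$ is not positive semidefinite, stop and return a default policy.
> 4. If $\sum_h\operatorname{tr}\bar N_h\ge1$, accept the batch with its weights, increase $k$ by one, and set $\Sigma_h\leftarrow\Sigma_h^{1/2}(I+\bar N_h)\Sigma_h^{1/2}$. Otherwise double $\beta$.
>
> **Planning.** Run a sweep at scale $\sigma_*$ with $Y_h=r_h+V_{h+1}(s_{h+1})$ and $Q_h=\mathrm{clip}_{[0,H-h+1]}(\phi_h^\top\theta_h)$. Return its policy.

After rescaling, Step 3 is a Gaussian chain with one block of dimension $d^2H$. We call each sweep and each execution of Step 3 a *draw*. Every draw uses its own independent part of the seed. ALSVI makes its draws with the joint sampler, and ALSVI$^+$ uses the coordinate sampler.

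**The oracle (known model).** The oracle runs Algorithm 1 with the same seed and sampler. It replaces $\hat\theta_h[Y]$ by $\theta_h[Y]$, and $\hat N_h$ by $N_h=\mathbb E_\pi[\omega_h\psi_h\psi_h^\top]$. Its whole run is therefore determined by the MDP and the seed. It appears only in the analysis.

## 4. Theory: Sample Complexity Analysis

Let $\iota=\min\{d,\log(2A)\}$. From here on, $\tilde O$ hides only polylogarithmic factors in $d$, $H$, $1/\rho$ and $1/\varepsilon$.

**Known-model benchmark.** The first result shows that the injected noise does little harm.

**Theorem 1 (Oracle benchmark).** With probability at least $1-(4m+1)H\lambda$, the oracle returns an $\varepsilon$-optimal policy.

**Guarantees for ALSVI and ALSVI$^+$.** Both algorithms reproduce the oracle's run with high probability.

**Theorem 2.** ALSVI is a $(\rho,\varepsilon)$-learner with sample complexity
$$\tilde O\Big(\frac{\iota\,d^2H^4}{\rho^2\varepsilon^2}+\frac{d^6H^8}{\rho^2\varepsilon}\Big).$$
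With probability at least $1-\rho$, two runs also deploy the same sequence of $\tilde O(dH)$ policies.

**Theorem 3.** ALSVI$^+$ is a $(\rho,\varepsilon)$-learner that uses $\mathrm{poly}(d,H,A,1/\rho,1/\varepsilon)$ real-arithmetic operations and has sample complexity
$$\tilde O\Big(\frac{\iota\,d^3H^5}{\rho^2\varepsilon^2}+\frac{d^8H^9}{\rho^2\varepsilon}\Big).$$

**Optimality.** The leading term of Theorem 2 is necessary, up to $\iota$ and logarithms.

**Theorem 4.** Let $d\ge3$, $H\ge2$, $A\ge2$, $\rho\le1/100$ and $\varepsilon\le H/1536$. Every $(\rho,\varepsilon)$-learner has sample complexity $\Omega(d^2H^4/(\rho^2\varepsilon^2))$. This remains true if the output need only be $\varepsilon$-optimal with probability $0.99$.

**Corollary 1.** Let $d\ge3$, $H\ge2$, $\rho\le1/100$ and $\varepsilon\le(dH)^{-4}$. Up to polylogarithmic factors in $d,H,A,1/\rho$ and $1/\varepsilon$, the minimax sample complexity of replicable RL in linear MDPs is
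$$\frac{d^2H^4}{\rho^2\varepsilon^2}.$$

The instance behind Theorem 4 is tabular. Hence, for a constant number of actions and small $\varepsilon$, the tabular minimax rate is $\tilde\Theta(S^2H^4/(\rho^2\varepsilon^2))$ episodes.

**Remark (Higher confidence).** To fail with probability at most $\delta\le\rho$, also run $O(\log(2/\delta))$ independent copies with replicability parameter $1/2$. Estimate the value of every output to within $\varepsilon$ by Monte Carlo. Replace the main output by the best copy only if that copy's estimate is higher by more than $3\varepsilon$. When the estimates are accurate, an $\varepsilon$-optimal main output is never replaced. The result is $3\rho$-replicable and is $6\varepsilon$-optimal with probability at least $1-\delta$.

## 5. Conclusion

Prior alignment was developed to compare a learned prior with the true one. Applied to empirical and exact Bellman backups, it makes value iteration replicable at the minimax rate $d^2H^4/(\rho^2\varepsilon^2)$.

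Our results have three limits. Optimality is established only for $\varepsilon\le(dH)^{-4}$. For exponentially large action sets, the factor $\iota$ leaves a gap of up to $d$. Finally, we make no running-time claim for the joint sampler, and our polynomial-time algorithm loses a factor $dH$.

---

# Appendices

**Choice of $C_0$.** Each of $m$, $\kappa$, $B$ and $1/\sigma_*$ is at most $(2C_0dH/(\rho\varepsilon))^{O(1)}$, with an exponent that does not depend on $C_0$. So any fixed monomial in these quantities and $d,H,1/\rho$, multiplied by $\sqrt\lambda$, is as small as we wish once $C_0$ is large. We use this for finitely many monomials. In particular, $9m^2\le1/\lambda$, $4dHB\lambda\le1$ and $H^2B^2\lambda\le1$. For large $C_0$ we also have $1+\log_2B\le m$.

## Appendix A. Proof of Lemma 1

Write $\Delta_j=\hat x_j(z_{<j})-x_j(z_{<j})$, and let $f$ and $\hat f$ be the densities of the two chains.

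**Joint sampler.** If the noise $(g_j)$ produces $z$ under $x$, then the shifted noise $(g_j-\Delta_j)$ produces the same $z$ under $\hat x$. Hence
$$\log\frac{f(z)}{\hat f(z)}=\frac12\sum_j\big(\|g_j-\Delta_j\|^2-\|g_j\|^2\big).$$
We may assume $\Xi<\infty$. Under $x$, the vector $g_j$ is independent of $\Delta_j$, so $\mathrm{KL}(f\|\hat f)=\Xi/2$. Pinsker's inequality gives $\mathrm{TV}(f,\hat f)\le\sqrt\Xi/2$.

Now apply standard correlated sampling. The seed is a unit-intensity Poisson process of points $(z,y,\tau)\in\mathbb R^D\times\mathbb R_+\times\mathbb R_+$. Among the points with $y<f(z)$, take the one with least $\tau$ and return its $z$. This output has density $f$. The first point below $\max\{f,\hat f\}$ lies below both densities with probability
$$\frac{1-\mathrm{TV}}{1+\mathrm{TV}}\ge1-\sqrt\Xi,$$
and in that case the two outputs agree.

**Coordinate sampler.** We use the coupling of Wilson (2000). For each coordinate, the seed holds an independent radius $R\sim\chi_3$ and a uniformly shifted grid of spacing $2R$. The sampler rounds each coordinate of the current mean to the nearest grid point.

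Given $R$, the rounding error is uniform on $[-R,R]$. This is the law of one coordinate of a standard Gaussian vector in $\mathbb R^3$ given its norm, so the error is standard normal. Two means at distance $a$ are rounded differently with probability at most $a\,\mathbb E[1/(2R)]\le a$. Summing over the first coordinate at which the chains differ bounds the disagreement probability by $\mathbb E_{z\sim x}\sum_j\|\Delta_j\|_1\le\sqrt{D\,\Xi}$. ∎

## Appendix B. Proof of Theorem 1

This appendix concerns only the oracle. Let $T_h(s,a)=\mathbb E[Y_h\mid s_h=s,a_h=a]$. In an oracle sweep at scale $\sigma$,
$$\phi_h^\top\theta_h=T_h+\sigma\,\psi_h^\top g_h, \tag{1}$$
where the $g_h$ are independent standard Gaussian vectors, independent of all earlier draws.

Call an exploration sweep *good* if $\|g_h\|\le\kappa$ for all $h$. Call a Step 3 draw *good* if $\|W_h\|_{\rm op}\le\kappa$ for all $h$. Both norms have mean at most $2\sqrt d$ and are 1-Lipschitz in the Gaussian entries. By Gaussian concentration, each such draw is good with conditional probability at least $1-H\lambda$.

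Define
$$G_h=\lambda I+\sum_{i\le k}\mathbb E_{\pi^i}[\omega_h^i\phi_h\phi_h^\top],\qquad U_\beta=\sup_{\pi'}\mathbb E_{\pi'}\min\Big\{\beta,\sum_hu_h\Big\}.$$
For the policy $\pi$ of the current round, put
$$J=\sum_h\operatorname{tr}N_h=\mathbb E_\pi\sum_h\min\{\beta,u_h\}\le HU_\beta. \tag{2}$$

**Lemma 2 (Exploration).** As long as all draws have been good, the following hold.

(a) Each $\Sigma_h$ is nondecreasing, $G_h\preceq\Sigma_h\preceq2G_h$, and $k<m$.

(b) Each exploration sweep satisfies $Q_h\ge T_h$ and $U_\beta\le\mathbb EV_1(s_1)\le3J$.

(c) At the start of each round, $U_\beta\le6$. Exploration ends with $U_B\le3$.

*Proof.* (a) Widening gives $N_h\preceq\bar N_h\preceq N_h+2\eta I$, so Step 3 does not stop the run. With $M_h=\mathbb E_\pi[\omega_h\phi_h\phi_h^\top]$, an accepted update $\Sigma_h'$ satisfies
$$\Sigma_h+M_h\preceq\Sigma_h'\preceq(1+2\eta)\Sigma_h+M_h .$$
After $k\le m$ acceptances, therefore, $G_h\preceq\Sigma_h\preceq(1+2\eta)^kG_h\preceq2G_h$.

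Since $\omega_h\le1/u_h\le\|\Sigma_h\|^{1/2}/\|\phi_h\|$, we have $\|M_h\|\le\|\Sigma_h\|^{1/2}$. Monotonicity of $\Sigma_h$ then gives $\|\Sigma_h\|\le2\lambda+2k\|\Sigma_h\|^{1/2}$. Hence $\|\Sigma_h\|\le(2k+1)^2\le9m^2$.

Each acceptance multiplies $\prod_h\det\Sigma_h$ by at least $1+\sum_h\operatorname{tr}\bar N_h\ge2$. Thus
$$2^k\le(9m^2/\lambda)^{dH}\le e^{2dH\ell}<2^m,$$
and $k$ never reaches $m$.

(b) By (1) and $\|g_h\|\le\kappa$,
$$\min\{\beta,u_h+T_h\}\le Q_h\le\min\{\beta,3u_h+T_h\}.$$
Since $0\le T_h\le\beta$, the left inequality gives $Q_h\ge T_h$. By backward induction it also gives, for every $\pi'$,
$$V_h(s)\ge\mathbb E_{\pi'}\Big[\min\Big\{\beta,\sum_{j\ge h}u_j\Big\}\,\Big|\,s_h=s\Big].$$
The induction uses $\mathbb E\min\{\beta,u+X\}\le\min\{\beta,u+\mathbb E\min\{\beta,X\}\}$ for a constant $u\ge0$ and a variable $X\ge0$. Hence $\mathbb EV_1\ge U_\beta$.

The right inequality gives $Q_h\le3\min\{\beta,u_h\}+T_h$. Unrolling it along the greedy policy yields $\mathbb EV_1\le3J$.

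(c) Initially $U_1\le1$, and an acceptance cannot increase $U_\beta$. At a rejection, $J\le\sum_h\operatorname{tr}\bar N_h<1$. Part (b) then gives $U_\beta\le3$, so $U_{2\beta}\le2U_\beta\le6$.

There are fewer than $m$ acceptances and at most $1+\log_2B\le m$ rejections. The loop therefore ends with a rejection at $\beta=B$, and then $U_B\le3$. ∎

For the planning sweep, let $\delta_h=Q_h-T_h$. Call this sweep *good* if
$$\sup_{\pi}\mathbb E_\pi\sum_h|\delta_h|\le\varepsilon/2. \tag{3}$$

**Lemma 3 (Planning).** If $U_B\le3$, the planning sweep is good with probability at least $1-H\lambda$.

*Proof.* Since $T_h\in[0,H-h+1]$, equation (1) gives $|\delta_h|\le\min\{H,\sigma_*|\psi_h^\top g_h|\}$. Define
$$X_h=\{s:\ |\psi_h(s,a)^\top g_h|>t\,u_h(s,a)\text{ for some }a\}.$$
We claim that, with probability at least $1-H\lambda$, every policy visits one of the sets $X_h$ with probability at most $1/B$.

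If $t=\kappa$, the sets are empty whenever all $\|g_h\|\le\kappa$, which proves the claim. Otherwise, each fixed state lies in $X_h$ with probability at most $2Ae^{-t^2/2}=2\lambda^2$.

To treat all policies at once, fix $h\ge2$. Among the vectors $\phi_{h-1}(s,a)$, choose a basis $\phi_{h-1}(s^j,a^j)$ of their span whose volume is at least half the supremum. By Cramer's rule, every feature vector has coefficients in $[-2,2]$ in this basis. Hence
$$P_{h-1}(\cdot\mid s,a)\le\nu_h:=2\sum_jP_{h-1}(\cdot\mid s^j,a^j).$$
Let $\nu_1$ be the initial distribution. Each $\nu_h$ has mass at most $2d$, does not depend on the noise, and dominates the law of $s_h$ under every policy. By Markov's inequality,
$$\Pr\Big(\sum_h\nu_h(X_h)>1/B\Big)\le4dHB\lambda^2\le\lambda .$$
This proves the claim.

On the event in the claim, fix a policy. With probability at least $1-4/B$, its trajectory avoids every $X_h$ and has $\sum_hu_h<B$. On such trajectories $\sum_h|\delta_h|\le t\sigma_*\min\{B,\sum_hu_h\}$. On all others the sum is at most $H^2$. Therefore
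$$\mathbb E_\pi\sum_h|\delta_h|\le3t\sigma_*+4H^2/B\le\varepsilon/2. \qquad ∎$$

**Proof of Theorem 1.** There are at most $4m+1$ draws. By Lemmas 2 and 3, all are good with probability at least $1-(4m+1)H\lambda$.

Since $V_h\ge Q_h=T_h+\delta_h$, every policy $\pi$ satisfies
$$\mathbb EV_1(s_1)\ge\mathbb E_\pi\sum_h(r_h+\delta_h),$$
with equality for the greedy policy. Apply this to an optimal policy and to the greedy policy. By (3), their values differ by at most $\varepsilon$. ∎

## Appendix C. Proofs of Theorems 2 and 3

### C.1 Intermediate Lemmas

For fixed targets $Y_1,\dots,Y_H$, define the total variance
$$v=\sup_\pi\sum_h\mathbb E_\pi(Y_h-T_h)^2 .$$

**Lemma 4 (Total variance).** Suppose that an oracle sweep and all earlier draws are good. Then $v\le36HB$ for an exploration sweep, and $v\le3H^2$ for the planning sweep.

*Proof.* Write $Y_h=c\,r_h+V_{h+1}$. Take $(R,e_h)=(\beta,0)$ in exploration and $(R,e_h)=(H,|\delta_h|)$ in planning. In both cases $Y_h$, $V_h$ and $T_h$ lie in $[0,R]$, and $V_h-T_h+e_h\ge0$. Consequently
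$$Y_h^2\le V_{h+1}^2+2Rc\,r_h,\qquad V_h^2-T_h^2\le2R(V_h-T_h+e_h).$$
Since $V_{H+1}=0$, we have $\sum_hV_{h+1}^2\le\sum_hV_h^2$ along every trajectory. Therefore
$$\sum_h\mathbb E_\pi[Y_h^2-T_h^2]\le2R\sum_h\mathbb E_\pi[c\,r_h+V_h-T_h+e_h]=2R\Big(\mathbb EV_1+\mathbb E_\pi\sum_he_h\Big).$$
In exploration, $\mathbb EV_1\le3J\le18H$ by (2) and Lemma 2. In planning, the right side is at most $2H(H+1/2)\le3H^2$. ∎

**Lemma 5 (Weighted regression).** Fix an oracle design reached through good draws. Let the batches consist of independent episodes of $\pi^1,\dots,\pi^k$. There is an event $\mathcal E$, determined by the batches, with $\Pr(\mathcal E^c)\le16dHB/n$ and the following property. For all fixed targets with $\|\theta_h[Y_h]\|\le\sqrt dB$,
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_h\big\|\hat\theta_h[Y_h]-\theta_h[Y_h]\big\|_{\Sigma_h}^2\Big]\le32\Big(\frac{mv}{n}+\lambda dHB^2\Big).$$

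*Proof.* The matrix $\Sigma_h$ has only grown since $\omega_h^i$ was defined. So the current $u_h$ satisfies
$$\omega_h^iu_h\le1,\qquad \omega_h^iu_h^2\le B. \tag{4}$$
The second inequality gives
$$\mathbb E\big\|\Sigma_h^{-1/2}(\hat G_h-G_h)\Sigma_h^{-1/2}\big\|_F^2\le\frac1n\sum_i\mathbb E_{\pi^i}(\omega_h^iu_h^2)^2\le\frac Bn\operatorname{tr}(\Sigma_h^{-1}G_h)\le\frac{dB}n .$$
Let $\mathcal E$ be the event that these $H$ Frobenius norms are all at most $1/4$. Markov's inequality gives the bound on $\Pr(\mathcal E^c)$. On $\mathcal E$ we have $\hat G_h\succeq G_h-\Sigma_h/4\succeq\Sigma_h/4$.

Put $\zeta_h=\sum_i\hat{\mathbb E}_i[\omega_h^i\phi_h(Y_h-T_h)]$. The estimation error equals $\hat G_h^{-1}(\zeta_h-\lambda\theta_h[Y_h])$. Since $\Sigma_h\succeq\lambda I$, on $\mathcal E$ its $\Sigma_h$-norm is at most
$$4\big(\|\zeta_h\|_{\Sigma_h^{-1}}+\sqrt{\lambda d}\,B\big).$$
The summands of $\zeta_h$ are independent and centered. By the first inequality in (4),
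$$\sum_h\mathbb E\|\zeta_h\|_{\Sigma_h^{-1}}^2\le\frac1n\sum_{i\le k}\sum_h\mathbb E_{\pi^i}(Y_h-T_h)^2\le\frac{mv}n .$$
Squaring the error bound and summing over $h$ proves the lemma. ∎

### C.2 Aligning a Run with the Oracle

Given the seed, run the oracle. For each of its rounds, generate an independent *reference batch* of $n$ episodes of that round's policy.

At each draw, let $x$ be the oracle's chain. Let $\hat x$ be the chain that Algorithm 1 would form from the oracle's earlier draws and the reference batches available at that point. A *mismatch* occurs if the sampler gives different outputs on $x$ and $\hat x$.

We can realize a true run of the algorithm by giving it the reference batches until the first mismatch, and fresh batches afterwards. This has the correct law: given the seed and the run's past, each batch consists of independent episodes of the requested policy. If no mismatch occurs, the run equals the oracle's run.

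Fix a draw and condition on the earlier parts of the seed, assuming that all earlier oracle draws are good. The pair $(x,\hat x)$ is independent of the current part of the seed, so Lemma 1 applies. The oracle never looks at the batches, so they remain independent samples under this conditioning.

**Sweeps.** The alignment cost of a sweep at scale $\sigma$ is
$$\Xi=\sigma^{-2}\,\mathbb E_{z\sim x}\sum_h\big\|\hat\theta_h[Y_h]-\theta_h[Y_h]\big\|^2_{\Sigma_h}.$$
The targets here are generated by the oracle's chain, so they are independent of the batches. We may therefore exchange the two expectations and apply Lemma 5 for each $z$. Its norm condition holds by Assumption 1.

Lemma 4 bounds $v$ when the sweep is good. The sweep is bad with probability at most $H\lambda$, and always $v\le HB^2$. Bad sweeps thus add at most $1$ to the mean of $v$. We obtain
$$\mathbb E[\mathbf 1_{\mathcal E}\Xi]\le32\kappa^2\Big(\frac{37mHB}n+\lambda dHB^2\Big)\qquad\text{in exploration,} \tag{5}$$
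$$\mathbb E[\mathbf 1_{\mathcal E}\Xi]\le\frac{32}{\sigma_*^2}\Big(\frac{4mH^2}n+\lambda dHB^2\Big)\qquad\text{in planning.} \tag{6}$$

**Step 3.** We have $\|\omega_h\psi_h\psi_h^\top\|_F=\min\{\beta,u_h\}$. By (2) and Lemma 2(c),
$$\mathbb E\,\Xi=\frac{\kappa^2}{\eta^2}\sum_h\mathbb E\|\hat N_h-N_h\|_F^2\le\frac{\kappa^2}{\eta^2}\cdot\frac{\beta J}{n}\le\frac{96\,m^2\kappa^2HB}n. \tag{7}$$

**Proof of Theorem 2.** By Lemma 1 and Jensen's inequality, a sweep has a mismatch with probability at most $\Pr(\mathcal E^c)+\sqrt{\mathbb E[\mathbf 1_{\mathcal E}\Xi]}$. For Step 3 the bound is $\sqrt{\mathbb E\,\Xi}$.

Sum these bounds over at most $2m$ rounds and the planning sweep, using (5)–(7). The probability of a mismatch or a bad oracle draw is at most an absolute constant times
$$\frac H{\sigma_*}\sqrt{\frac mn}+m^2\kappa\sqrt{\frac{HB}n}+\frac{mdHB}n+\Big(m\kappa+\frac1{\sigma_*}\Big)B\sqrt{\lambda dH}+mH\lambda .$$
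By the choice of $C_0$, the last two terms contribute at most $\rho/4$. The first three contribute at most $\rho/4$ if
$$n=\Big\lceil C\Big(\frac{mH^2t^2}{\rho^2\varepsilon^2}+\frac{m^4\kappa^2HB}{\rho^2}\Big)\Big\rceil \tag{8}$$
for a large absolute constant $C$.

Thus, with probability at least $1-\rho/2$, a run equals the oracle's run and all oracle draws are good. Its output is then $\varepsilon$-optimal, by the proof of Theorem 1. Two runs with the same seed have the same oracle, so they agree throughout with probability at least $1-\rho$.

At most $2mn$ episodes are used. Substituting $m=\tilde O(dH)$, $\kappa^2=\tilde O(d)$, $t^2=\tilde O(\iota)$ and $B=O(H^2/\varepsilon)$ gives the stated bound. ∎

**Proof of Theorem 3.** With the coordinate sampler, each alignment cost is multiplied by the dimension of its chain. This is $dH$ for a sweep and $d^2H$ for Step 3. The same proof applies after multiplying the first term of (8) by $dH$ and the second by $d^2H$.

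Each sweep solves $H$ least-squares problems with at most $2mn$ data points. Each target costs $A\cdot\mathrm{poly}(d)$ operations to evaluate. The total number of operations is therefore polynomial. ∎

## Appendix D. Proof of Theorem 4

**The instances.** Let
$$S=\lfloor(d-1)/2\rfloor,\qquad H'=\lfloor H/2\rfloor,\qquad K=SH',\qquad \gamma=256\varepsilon/H'\le1/2 .$$
The states are $1,\dots,S$ and an absorbing state $\star$. The reward is $1$ at $\star$ and $0$ elsewhere. The initial state is uniform on $[S]$. The actions are $\pm1$, and any further actions are copies of these.

Fix $\xi\in[-1,1]^K$, indexed by pairs $i=(h,s)\in[H']\times[S]$. At a stage $h\le H'$, action $a$ in state $s\in[S]$ leads to $\star$ with probability
$$p=\frac{1+\gamma a\,\xi_{h,s}}{2H},$$
and otherwise to a uniform state of $[S]$. At later stages it always leads to a uniform state of $[S]$. One-hot features of dimension $2S+1\le d$ satisfy Assumption 1.

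From the learner's output, form $z\in\{\pm1\}^K$ by taking the more likely action at each $(h,s)$. Draw $\xi$ uniformly from $[-1,1]^K$, independently of the seed. In this appendix, $n$ denotes the learner's sample complexity.

**Step 1: Accuracy forces $z$ to correlate with $\xi$.** Under any policy, the probability of ever reaching $\star$ from $[S]$ is at most $H'/H\le1/2$. So each pair $(h,s)$ is visited with probability between $1/(2S)$ and $1/S$.

For $h\le H'$, the optimal value of $\star$ at stage $h+1$ exceeds that of every other state by at least $(H-h)/2\ge H/4$. The worse action at $i=(h,s)$ therefore has optimality gap at least $\gamma|\xi_i|/4$. If $z_i\xi_i<0$, the output plays this action with probability at least $1/2$. By the performance difference identity, the suboptimality of the output is at least
$$\frac{\gamma}{16S}\sum_{i:\,z_i\xi_i<0}|\xi_i| .$$
An $\varepsilon$-optimal output thus has $\langle\xi,z\rangle\ge\|\xi\|_1-K/8$. Allowing for failure with probability $0.01$,
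$$\mathbb E\langle\xi,z\rangle\ge\big(\tfrac38-0.02\big)K. \tag{9}$$

**Step 2: Replicability lets us replace $z$ by a smoothed mode.** For a fixed seed, let $q_y(\xi)$ be the probability that $z=y$. This is a polynomial in $\xi$. Put $q^*=\max_yq_y$ and
$$F(\xi)=\sum_{y\in\{\pm1\}^K}\mathrm{clip}_{[0,1]}\big(4q_y(\xi)-2\big)\,y .$$
The map $F$ is Lipschitz, and at most one term of the sum is nonzero.

Given the seed and $\xi$, two runs produce different $z$ with probability $1-\sum_yq_y^2\ge1-q^*$. Hence $\mathbb E(1-q^*)\le\rho$, and $\Pr(q^*<3/4)\le4\rho$. It follows that $\Pr(F\ne z)\le5\rho$. Together with (9),
$$\mathbb E\langle\xi,F\rangle\ge\big(\tfrac38-0.02-10\rho\big)K\ge K/4. \tag{10}$$

**Step 3: Few episodes make $F$ vary slowly.** Fix the seed. The score of the transcript with respect to $\xi$ is a sum of martingale differences, each supported on one coordinate. The Fisher information matrix is therefore diagonal.

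A visit to $(h,s)$ contributes $(\gamma/2H)^2/(p(1-p))\le2\gamma^2/H$ to its entry. The expected number of visits is at most $n/S$, whatever the learner does. Every entry is thus at most
$$I=\frac{2n\gamma^2}{SH}.$$
By Cauchy–Schwarz, $\|\nabla q_y\|\le\sqrt{I\,q_y(1-q_y)}\le\sqrt I/2$. Consequently, almost everywhere,
$$\sum_i|\partial_iF_i|\le2\sqrt{KI}\;\mathbf 1\{q^*<3/4\}.$$

**Step 4: Combining the bounds.** Integrating by parts in each coordinate gives
$$\mathbb E\langle\xi,F\rangle=\sum_i\mathbb E\Big[\frac{1-\xi_i^2}2\,\partial_iF_i\Big]\le\sqrt{KI}\,\Pr(q^*<3/4)\le4\rho\sqrt{KI}.$$
Comparing with (10) yields $I\ge K/(256\rho^2)$. Since $S\ge d/4$ and $H'\ge H/3$,
$$n\ge\frac{SHK}{512\,\gamma^2\rho^2}=\frac{S^2H\,H'^{\,3}}{2^{25}\rho^2\varepsilon^2}=\Omega\Big(\frac{d^2H^4}{\rho^2\varepsilon^2}\Big). \qquad ∎$$
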